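\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=orange]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}

\title{The smallest singular values of a product of\\ square random Fourier-Walsh matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the limit law of the smallest singular values of $A_1^\top(A_2A_2^\top)\cdots(A_mA_m^\top)A_{m+1}$, where $m$ is fixed and the $A_i$ are weighted Fourier-Walsh matrices evaluated at the same $n$ random points of the hypercube. We assume that the factors are square and of bounded degree, that no weight is atypically small, and that the index families differ from one another, and from all nontrivial translates, in at least $n^{1/2+\eps}$ sets. The limit is then the one obtained by replacing the monomials with independent Gaussian variables. The families may overlap. The conclusion fails for $\eps=0$.
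\end{abstract}

\section{Introduction}
Polynomial and kernel regression on Boolean data lead to random matrices with strongly dependent entries. Let $x^{(1)},\ldots,x^{(n)}$ be independent uniform points of $\{-1,1\}^d$, and write $x^S=\prod_{s\in S}x_s$. The \emph{Fourier-Walsh matrix} $X_{\cS}\in\R^{n\times|\cS|}$ of a family $\cS\subseteq 2^{[d]}$ lists the values of the monomials $x^S$, $S\in\cS$, at these points. Zhu, Davis, Drusvyatskiy and Fazel \cite{ZDDF}, in preparation for their work on kernel machines \cite{IRKM}, considered the products
\begin{equation}\label{eq:M}
M=A_1^\top\bigl(A_2A_2^\top\bigr)\cdots\bigl(A_mA_m^\top\bigr)A_{m+1},\qquad A_i=X_{\cS_i}\Diag(w^{(i)}),
\end{equation}
in which all factors share one sample. They bounded $\|\E M\|_{\op}$ for families that are pairwise equal or disjoint. Behind their bound lies a broader question: to what extent do distinct monomials, evaluated on one sample, behave as independent variables? For degree $p$ and $|\cS_i|\asymp n\asymp d^p$, the factors have order $n^2$ entries but are determined by order $n^{1+1/p}$ random bits.

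We answer this question for the bottom of the spectrum at the interpolation threshold $|\cS_i|=n$. Here it is not enough to understand each factor separately. List singular values in increasing order, $\sigma_1\le\sigma_2\le\cdots$, and let $u_j$ denote the corresponding left singular vectors. In the bases of right singular vectors, $X_{\cS}^{-1}X_{\cS'}^{-\top}$ has entries
\begin{equation}\label{eq:overlap}
\frac{\langle u_j(X_{\cS}),u_l(X_{\cS'})\rangle}{\sigma_j(X_{\cS})\,\sigma_l(X_{\cS'})}.
\end{equation}
For disjoint families the numerators should have order $n^{-1/2}$. We need their distribution at this scale, although the two matrices are functions of the same sample.

To describe the limit, let $G$ be an $n\times n$ real standard Gaussian matrix. The sequence $(\sqrt n\,\sigma_j(G))_{j\ge1}$ converges in finite-dimensional distributions to a random sequence $0<\zeta_1<\zeta_2<\cdots$ \cite{RR}, and $\PP(\zeta_1>t)=e^{-t-t^2/2}$ \cite{Edelman}. The operator $\Lambda=\Diag(1/\zeta_1,1/\zeta_2,\ldots)$ on $\ell_2$ is Hilbert-Schmidt (Appendix~\ref{app:gauss}). Attach a copy $\Lambda_i$ of $\Lambda$ to each family $\cS_i$. Attach an infinite matrix $\Gamma_{ij}=\Gamma_{ji}^\top$ of independent standard Gaussians to each pair of distinct families. Equal families receive the same objects, and otherwise all these objects are independent. Put $\Gamma_{ij}=I$ when $\cS_i=\cS_j$. Each $\Lambda_i\Gamma_{ij}\Lambda_j$ is then almost surely Hilbert-Schmidt. Finally, set
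\[
\cS+T=\{S\triangle T:S\in\cS\},\qquad
\Delta_{ij}=\max\{1,|\cS_i\setminus\cS_j|\},\qquad
\bar w_i=\Bigl(\frac1n\sum_{S\in\cS_i}(w^{(i)}_S)^{-2}\Bigr)^{-1/2}.
\]

\begin{theorem}[Main result]\label{thm:main}
Fix integers $m,p\ge1$ and constants $\eps,c_0>0$. Consider families $\cS_1,\ldots,\cS_{m+1}\subseteq2^{[d]}$ of exactly $n$ sets each, and positive weights $w^{(i)}\in\R^{\cS_i}$. These data and $d$ may depend on $n$, but the pattern of equalities among the families is fixed. Suppose that for all $i,j\in[m+1]$:
\begin{enumerate}
\item\label{it:deg} {\bf (degree bound)} every $S\in\cS_i$ has $|S|\le p$;
\item\label{it:sep} {\bf (separation)} $|\cS_i\setminus(\cS_j+T)|\ge n^{1/2+\eps}$ for every $T\subseteq[d]$, unless $T=\emptyset$ and $\cS_i=\cS_j$;
\item\label{it:wt} {\bf (no tiny weights)} $w^{(i)}_S\ge c_0\bar w_i$ for every $S\in\cS_i$.
\end{enumerate}
Then the product \eqref{eq:M} is invertible with probability tending to one as $n\to\infty$, and
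\begin{equation}\label{eq:main}
\Biggl(\sigma_l(M)\prod_{i=1}^m\frac{n}{\bar w_i\bar w_{i+1}\sqrt{\Delta_{i,i+1}}}\Biggr)_{l\ge1}
\ \longrightarrow\ \Bigl(\frac1{\mathfrak s_l}\Bigr)_{l\ge1}
\end{equation}
in finite-dimensional distributions. Here $\mathfrak s_1\ge\mathfrak s_2\ge\cdots$ are the singular values of
\[
\mathcal M=(\Lambda_1\Gamma_{12}\Lambda_2)(\Lambda_2\Gamma_{23}\Lambda_3)\cdots(\Lambda_m\Gamma_{m,m+1}\Lambda_{m+1}),
\]
and they are almost surely positive.
\end{theorem}

The same limit, with the same normalization, holds when each monomial is replaced by an independent standard Gaussian variable (Section~\ref{sec:relax}). The normalization depends on the families only through the sizes of consecutive overlaps.

The separation condition is mild. Suppose that $\eps<1/2$ and that no coordinate lies in more than a third of the sets of any one family. For large $n$ the condition then asks only that distinct families differ in $n^{1/2+\eps}$ sets. For example, if $\cS$ and $\cS'$ are any two edge-disjoint graphs with $n$ edges each and maximum degree at most $n/3$, then
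\[
\sqrt n\,\sigma_1(X_{\cS}^\top X_{\cS'})\longrightarrow\|\Lambda_1\Gamma_{12}\Lambda_2\|_{\op}^{-1}\quad\text{in distribution.}
\]
The theorem is false for $\eps=0$, since a factor can then be singular with probability bounded away from zero. Appendix~\ref{app:sep} proves both remarks about separation. We obtain no rate of convergence, and we do not treat rectangular factors or growing degree.

The proof also gives the joint law of all the quantities in \eqref{eq:overlap}.

\begin{theorem}[Singular values and overlaps]\label{thm:joint}
Let $\cS_1,\ldots,\cS_r$ be a fixed number of distinct families of $n$ sets that satisfy conditions \ref{it:deg} and \ref{it:sep}. Give the left singular vectors independent uniform signs. Then, jointly in finite-dimensional distributions,
\[
\sqrt n\,\sigma_j(X_{\cS_a})\to\frac1{\Lambda_a(j,j)},\qquad
\sqrt{|\cS_a\setminus\cS_b|}\,\bigl\langle u_j(X_{\cS_a}),u_l(X_{\cS_b})\bigr\rangle\to\Gamma_{ab}(j,l)\quad(a\ne b).
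\]
\end{theorem}

Under these conditions, exchanging only $n^{1/2+\eps}$ of the $n$ monomials, with the sample held fixed, makes the smallest singular values asymptotically independent of the original ones.

\subsection{Related literature}
For one matrix with independent entries, Koml\'os \cite{Komlos} proved invertibility in the Boolean case, Edelman \cite{Edelman} computed the Gaussian law of $\sigma_1$, and Tao and Vu \cite{TV} proved its universality. Che and Lopatto \cite{CL} treat sparse matrices and entries with exponentially decaying correlations. A normalization like $\bar w_i$ appears in H\"aggblom's study \cite{Haggblom} of an i.i.d.\ matrix multiplied by a deterministic one. For the family of all monomials up to a given degree, Abbe, Shpilka and Wigderson \cite{ASW} proved full rank slightly below the threshold. Luh \cite{Luh} recently reached the threshold for fixed degree, answering a question of Baldi and Vershynin \cite{BV}, and asked how well conditioned the matrix is. The local laws of \cite{FMPW,MM} allow dependent coordinates but assume that quadratic forms concentrate on the Frobenius scale. This assumption fails for the family of all monomials of any fixed degree $p\ge2$.

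For products of independent complex Gaussian matrices, the singular values were computed by Akemann, Kieburg and Wei \cite{AKW}, and their limit near zero by Kuijlaars and Zhang \cite{KZ}. Kopel, O'Rourke and Vu \cite{KOV} proved local universality of eigenvalues for independent factors under moment matching. We know of no earlier limit theorem for the smallest singular values of a product of distinct, dependent, non-Gaussian factors.

From Tao and Vu \cite{TV} we take the idea of projecting a few rows onto the null space of the others and showing that the result is nearly Gaussian. Our triangular form is the analogue of the Bartlett decomposition, and our moving spectral barrier is in the spirit of \cite{BSS}. The main additions are a contraction estimate for moment tensors, which makes the null spaces of different factors asymptotically independent, and a recursion that tracks \eqref{eq:overlap} to leading order as the sample is revealed.

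\smallskip
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:prelim} studies the null spaces, and Section~\ref{sec:proof} proves Theorems~\ref{thm:main} and~\ref{thm:joint}. Section~\ref{sec:relax} extends them beyond the hypercube.

\section{Notation}\label{sec:notation}
We write $|v|$ for the Euclidean norm, $\|\cdot\|_F$ for the Hilbert-Schmidt norm of an operator or tensor, and $\|f\|_q$ for the $L_q$ norm of a function. The constant function is $\one$, and $Y_+$ is the positive part of a symmetric operator $Y$. Constants $C$ may depend on the fixed parameters and on fixed moment orders, but not on $n$ or $d$. We assume that $n$ is large and, without loss of generality, that $\eps\le1/4$. ``With high probability'' means with probability tending to one.

Index the distinct families by $a\in[r]$. Put $X_a=X_{\cS_a}$ and $V_a=\mathrm{span}\{x^S:S\in\cS_a\}\subset L_2$. A \emph{configuration of level $k$} is a tuple of $k$-dimensional subspaces $W_a\subseteq V_a$. Given one, define $\phi_a(x)\in W_a$ by $\langle f,\phi_a(x)\rangle=f(x)$ for all $f\in W_a$, and set
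\[
K_a(x,y)=\langle\phi_a(x),\phi_a(y)\rangle,\qquad D_a(x)=K_a(x,x)=\|K_a(x,\cdot)\|_2^2 .
\]
Thus $\E\phi_a\phi_a^\top=I$ and $\E D_a=k$. For $g\in L_2$ let $H_{ab}(g)=\E[g\,\phi_a\phi_b^\top]$ if $a\ne b$, and let $H_{aa}(g)$ be the traceless part of $\E[g\,\phi_a\phi_a^\top]$. Define a positive semidefinite operator $J_{ab}$ on $L_2$ by $\langle g,J_{ab}g\rangle=\|H_{ab}(g)\|_F^2$. Its integral kernel is
\[
K_a(x,y)K_b(x,y)-1_{\{a=b\}}D_a(x)D_a(y)/k.
\]
We measure a configuration by the two numbers
\[
\alpha=\sum_a\|D_a/k-1\|_2,\qquad\lambda=\max_{a,b}\|J_{ab}\|_{\op}/k .
\]
By a \emph{polynomial} we mean a linear combination of products of a bounded number of functions from $V_1,\ldots,V_r$, including the empty product. The proofs use only three properties.
\begin{itemize}
\item[(H1)] For each fixed $q$, every polynomial satisfies $\|f\|_q\le C\|f\|_1$.
\item[(H2)] At level $n$, we have $\|D_a-n\|_2\le C\sqrt n$, and $\|J_{ab}\one-(n-\Delta_{ab})\|_2\le C\sqrt n$ for $a\ne b$. Here $n-\Delta_{ab}=\langle\one,J_{ab}\one\rangle$.
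\item[(H3)] At level $n$, we have $\|J_{ab}\|_{\op}\le n-h$ for all $a,b$, where $h=n^{1/2+\eps}$.
\end{itemize}
Property (H1) follows from H\"older's inequality and hypercontractivity, which gives $\|f\|_q\le(q-1)^{\deg f/2}\|f\|_2$ for $q\ge2$ \cite[Chapter 9]{OD}. At level $n$ we have $D_a=n$ and $J_{ab}x^T=|\cS_a\cap(\cS_b+T)|\,x^T$, except that $J_{aa}\one=0$. This gives (H2) and shows that (H3) is the separation condition. Note that $h\le\Delta_{ab}\le n$ for $a\ne b$, while $\Delta_{aa}=1$.

\section{Preliminary results}\label{sec:prelim}
This section shows that functions which vanish on almost all of the sample behave like independent Gaussian variables. We begin with the effect of one new point.

Fix a configuration of level $k\ge2$ and draw a random point $x$. Let $\psi_a=\phi_a(x)/\sqrt{D_a(x)}$. If $D_a(x)=0$, let $\psi_a$ instead be a unit vector of $W_a$ chosen in advance. The spaces $W_a'=W_a\cap\psi_a^\perp$ form a configuration of level $k-1$, and their elements vanish at $x$. Primes will refer to this configuration. Call $x$ \emph{typical} if $D_a(x)\ge k/2$ for all $a$, and let $\chi$ be the indicator of this event.

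\begin{lemma}[One step]\label{lem:basic}
The following estimates hold.
\begin{enumerate}
\item[(i)] $\|J_{ab}\|_F\le Ck$ and $0\preceq J_{ab}-J'_{ab}\preceq CI$.
\item[(ii)] $\E(\phi_a^\top A\phi_b)^2\le k\lambda\|A\|_F^2$ for $A\in W_a\otimes W_b$, where $A$ is required to be traceless if $a=b$.
\item[(iii)] Let $\omega$ be one of $\chi$, $\chi k/D_a$ and $\chi k^2/(D_aD_b)$. For a function $P$ with values in a Hilbert space,
$\|\E[\omega P]-\E P\|\le C\alpha(\E\|P\|^2)^{1/2}$. For a nonnegative polynomial $P$, we have $\E[\omega P]=(1+O(\alpha))\E P$.
\item[(iv)] $\E\|D_a'-(k-1)\|_2^2\le\|D_a-k\|_2^2+C$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By (H1), $\E_{x,y}K_a^2K_b^2\le C\E D_aD_b\le Ck^2$ and $\|D_a\|_2^2\le Ck^2$. This bounds $\|J_{ab}\|_F$. H\"older's inequality and (H1) give $\|H_{ab}(g)\|_{\op}\le C\|g\|_2$. We obtain $H'_{ab}(g)$ from $H_{ab}(g)$ by deleting one row and one column and, if $a=b$, removing a trace of size at most $\|H_{ab}(g)\|_{\op}$. So the squared norm decreases, and by at most $C\|g\|_2^2$.

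(ii) For every $g$ we have $\E[g\,\phi_a^\top A\phi_b]=\langle A,H_{ab}(g)\rangle\le\|A\|_F\sqrt{k\lambda}\,\|g\|_2$.

(iii) Whether or not $x$ is typical, $|\omega-1|\le C\sum_a|D_a/k-1|$. Apply Cauchy-Schwarz, and then (H1).

(iv) We have $D_a'=D_a-\psi_a^2$ and $\|\psi_a^2-1\|_2\le C$, so it suffices to show $\E\langle D_a,\psi_a^2\rangle\ge k$. Integrating over pairs with $D_a(x)D_a(y)>0$ and symmetrizing,
\[
\E\langle D_a,\psi_a^2\rangle\ge\E_{x,y}\Bigl[K_a(x,y)^2\cdot\frac12\Bigl(\frac{D_a(y)}{D_a(x)}+\frac{D_a(x)}{D_a(y)}\Bigr)\Bigr]\ge\E_{x,y}K_a^2=k.\qedhere
\]
\end{proof}

For $\sT\in W_{a_1}\otimes\cdots\otimes W_{a_q}$, let $\sT'$ be its projection onto $W'_{a_1}\otimes\cdots\otimes W'_{a_q}$. Let $\tr_{ij}\sT$ be the trace over slots $i$ and $j$ if $a_i=a_j$, and zero otherwise.

\begin{lemma}[Contraction of tensors]\label{lem:tensor}
If $\alpha\le1$ and $\|\sT\|_F=1$, then
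\[
k\bigl(1-\E\|\sT'\|_F^2\bigr)\ge q-\sum_{i<j}\Bigl(\frac{\|\tr_{ij}\sT\|_F}{\sqrt k}+\sqrt\lambda\Bigr)^2-C\alpha .
\]
In particular, for $A$ as in Lemma~\ref{lem:basic}(ii) and a constant $C_0$,
\begin{equation}\label{eq:two}
\E\|A'\|_F^2\le\Bigl(1-\frac{2-\lambda-C_0\alpha}k\Bigr)\|A\|_F^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $P_i$ project slot $i$ onto $\psi_{a_i}$. These projections commute, and $\|\sT'\|_F\le1$. Bonferroni's inequality therefore gives
\[
1-\|\sT'\|_F^2\ge\chi\sum_i\|P_i\sT\|_F^2-\chi\sum_{i<j}\|P_iP_j\sT\|_F^2 .
\]
By Lemma~\ref{lem:basic}(iii), each term of the first sum has mean $(1+O(\alpha))/k$. A term of the second has mean $(1+O(\alpha))k^{-2}\E\|\sT(\phi_{a_i},\phi_{a_j})\|_F^2$, where the two vectors are inserted in slots $i$ and $j$. The tensor $\sT(\phi_{a_i},\phi_{a_j})$ equals $(D_{a_i}/k)\tr_{ij}\sT$ plus a tensor whose entries are covered by Lemma~\ref{lem:basic}(ii). Its $L_2$ norm is thus at most $(1+\alpha)\|\tr_{ij}\sT\|_F+\sqrt{k\lambda}$. Since $\|\tr_{ij}\sT\|_F\le\sqrt k$ and $\lambda\le C$, the claim follows.
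\end{proof}

\begin{lemma}[Barrier step]\label{lem:barrier}
Suppose $\alpha\le1$, $\beta,\beta'>0$ and $|\beta-\beta'|\le2$. Write $J=J_{ab}$, $P=(J-\beta I)_+$ and $P'=(J'-\beta'I)_+$. Then
\[
\E\|P'\|_F^2\le\|P\|_F^2-2\tr\Bigl[P\Bigl(\frac{2-\lambda-C_0\alpha}kJ-(\beta-\beta')I\Bigr)\Bigr]+\frac{Ck^2}{\min(\beta,\beta')^2}.
\]
\end{lemma}
\begin{proof}
Put $Z=J-J'-(\beta-\beta')I$, so that $J'-\beta'I\preceq P-Z$. Then
\begin{align*}
\|P'\|_F^2&\le2\tr[P'(P-Z)]-\|P'\|_F^2\\
&=\|P\|_F^2-2\tr[PZ]-\|P'-P\|_F^2-2\tr[(P'-P)Z]\\
&\le\|P\|_F^2-2\tr[PZ]+\rank(P'-P)\|Z\|_{\op}^2 .
\end{align*}
Lemma~\ref{lem:basic}(i) gives $\|Z\|_{\op}\le C$ and $\rank P\le Ck^2/\beta^2$, and likewise for $P'$. Applying \eqref{eq:two} to $H_{ab}(g)$ for every $g$ gives $\E(J-J')\succeq k^{-1}(2-\lambda-C_0\alpha)J$.
\end{proof}

We now iterate, revealing the sample in the order $x^{(n)},x^{(n-1)},\ldots$. Start from $W_{a,n}=V_a$. At level $k$, use the point $x^{(k)}$ to produce $\psi_{a,k}$ and $W_{a,k-1}$. The level-$k$ configuration is measurable with respect to $\cF_k=\sigma(x^{(k+1)},\ldots,x^{(n)})$, and its functions vanish at these points. Write $\E_k$ for expectation given $\cF_k$, and $\alpha_k,\lambda_k$ for the parameters at level $k$.

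We will use the supermartingale maximal inequality in the following form. Suppose $\Phi_k\ge0$ and $\E_k\Phi_{k-1}\le\Phi_k+c_k$ before a stopping time, with deterministic $c_k\ge0$. Then $\Phi$ exceeds $t$ by that time with probability at most $(\E\Phi_{\rm start}+\sum c_k)/t$.

Set
\[
\rho=n^{1/2+\eps/4},\qquad k_1=\lceil n^{1/2+3\eps/4}\rceil,\qquad\gamma=\frac{\eps}{10},\qquad
\eta_k=\begin{cases}\rho/k,&k>k_1,\\k^{-\gamma},&k\le k_1,\end{cases}
\]
so that $1/k\le\eta_k\le k^{-\gamma}$. For a pair $a\ne b$, write $\Delta=\Delta_{ab}$ and $\theta_k=(1+k/\Delta-k/n)^{-1}$. Direct calculation gives $n\theta_n=\Delta$ and
\begin{equation}\label{eq:theta}
\begin{gathered}
k\theta_k\le\min(k,\Delta),\qquad1-\theta_k\le k/\Delta,\\
k\theta_k-(k-1)\theta_{k-1}=\theta_k\theta_{k-1},\qquad
\frac{\theta_{k-1}}{\theta_k}=1+\frac{1-\theta_k}k+O(k^{-2}).
\end{gathered}
\end{equation}
Call level $k$ \emph{regular} if
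\[
\alpha_k\le\eta_k,\qquad\|J_{ab}\one/k-(1-\theta_k)\|_2\le\eta_k\ \ (a\ne b),\qquad
\lambda_k\le\begin{cases}1,&k>k_1,\\\eta_k,&k\le k_1.\end{cases}
\]

\begin{proposition}[Regularity]\label{prop:reg}
Let $\kappa=\kappa(n)\to\infty$ with $\kappa\le k_1$. With high probability, every level $k\ge\kappa$ is regular and every point $x^{(k)}$ with $k>\kappa$ is typical for its level.
\end{proposition}
\begin{proof}
By (H2), Lemma~\ref{lem:basic}(iv) and the maximal inequality, with high probability
\begin{equation}\label{eq:alpha}
k\alpha_k\le\sqrt n\log n\qquad\text{for all }k .
\end{equation}
In each step below, we stop the process if a bound obtained earlier fails.

\emph{Step 1: $\lambda_k$ for $k\ge k_1$.} For a large constant $C_1$, put
\[
\beta_k=\frac{k^2}{k+h}+C_1\rho\sum_{j=k+1}^n\frac1j,\qquad\Phi_k=\sum_{a,b}\|(J_{ab}-\beta_kI)_+\|_F^2 .
\]
Then $\Phi_n=0$ by (H3). Also $\beta_k+\rho\le k$, because $kh/(k+h)\ge k_1/2\gg\rho\log n$. As long as $\Phi_k\le\rho^2$ we have $k\lambda_k\le\beta_k+\rho$, and so
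\[
\frac{\beta_k}k(2-\lambda_k-C_0\alpha_k)\ge1-\Bigl(1-\frac{\beta_k}k\Bigr)^2-\frac{C_1\rho}k
\ge1-\frac{h^2}{(k+h)^2}-\frac{C_1\rho}k\ge\beta_k-\beta_{k-1}.
\]
The trace in Lemma~\ref{lem:barrier} is therefore nonnegative, and $\E_k\Phi_{k-1}\le\Phi_k+C(1+h/k)^2$. The increments sum to at most $C(n+h^2/k_1)\le Cn=o(\rho^2)$. Thus with high probability $\Phi_k\le\rho^2$ for all $k\ge k_1$. In that case $\lambda_k\le1$ on this range, and $\lambda_{k_1}\le Cn^{-\eps/4}\le k_1^{-\eps/4}$.

\emph{Step 2: $J_{ab}\one$ for $k\ge k_1$.} Fix $a\ne b$ and write $J=J_{ab}$ and $A=\E\phi_a\phi_b^\top$. Then $\|A\|_{\op}\le1$ and $J\one=\phi_a^\top A\phi_b$. Hence, with products taken pointwise,
\[
J'\one-J\one=-\psi_a\,(A^\top\psi_a)-(A\psi_b)\,\psi_b+\langle\psi_a,A\psi_b\rangle\,\psi_a\psi_b .
\]
Each term has $L_2$ norm at most $C$. Multiplying the three terms by the values of $D_a/k$, $D_b/k$ and $D_aD_b/k^2$ at $x^{(k)}$ changes their means by $O(\alpha_k)$. The new means are $-J\one/k$, $-J\one/k$ and $J^2\one/k^2$. By \eqref{eq:theta}, the numbers $\tau_k=k(1-\theta_k)$ satisfy $\tau_{k-1}-\tau_k=-2\tau_k/k+\tau_k^2/k^2+O(1/k)$. Therefore $e_k=J\one-\tau_k$ satisfies, in $L_2$,
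\[
\E_ke_{k-1}=\Bigl(I-\frac2kI+\frac{J+\tau_kI}{k^2}\Bigr)e_k+O\Bigl(\frac{\sqrt n\log n}k\Bigr).
\]
The operator has norm at most one because $\lambda_k\le1$. As long as $\|e_k\|_2\le\rho$, we get
\[
\E_k\|e_{k-1}\|_2^2\le\|e_k\|_2^2+C\rho\sqrt n(\log n)/k+C.
\]
The increments sum to $o(\rho^2)$, and $\|e_n\|_2^2\le Cn$ by (H2). So with high probability $\|e_k\|_2\le\rho$ for all $k\ge k_1$.

\emph{Step 3: the levels $\kappa\le k\le k_1$.} Suppose $k\le j\le2k$, and let $P$ project $W_{a,j}$ onto $W_{a,k}$. The matrix $P/k-I/j$ is traceless, with squared norm $1/k-1/j\le1/j$. Lemma~\ref{lem:basic}(ii) yields the deterministic bound
\begin{equation}\label{eq:dyadic}
\alpha_k\le\alpha_j+r\sqrt{\lambda_j}.
\end{equation}
Define $\Phi_k$ as in Step 1, now with $\beta_k=k^{1-\eps/4}$. Then $\Phi_{k_1}=0$. Stop when $\Phi_k>k^{3/2}$. Before that time $\lambda_k\le2k^{-\eps/4}$, and \eqref{eq:dyadic} along $k,2k,4k,\ldots,k_1$ gives $\alpha_k\le Ck^{-\eps/8}$. In particular $2-\lambda_k-C_0\alpha_k\ge1$. Since $\beta_k-\beta_{k-1}\le\beta_k/k$, Lemma~\ref{lem:barrier} gives $\E_k\Phi_{k-1}\le(1-2/k)\Phi_k+Ck^{\eps/2}$. Hence
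\[
\E_k\frac{\Phi_{k-1}}{(k-1)^{3/2}}\le\frac{\Phi_k}{k^{3/2}}+Ck^{(\eps-3)/2}.
\]
The increments with $k>\kappa$ sum to $o(1)$, so with high probability we do not stop. On this range we then also have $\|J_{ab}\one/k-(1-\theta_k)\|_2\le\lambda_k+k/h\le Ck^{-\eps/4}$. All levels $k\ge\kappa$ are therefore regular.

Finally, at a regular level Markov's inequality and (H1) give $\E_k(1-\chi)\le C\alpha_k^{q}\le Ck^{-2}$ with $q=2/\gamma$. Summing over $k>\kappa$ completes the proof.
\end{proof}

\begin{proposition}[Gaussian null spaces]\label{prop:gauss}
Let $k_0=\lceil\log n\rceil$ and let $Z$ be standard Gaussian. The following limits hold in probability.
\begin{enumerate}
\item[(i)] For fixed integers $q_1,\ldots,q_r\ge0$, the difference $\E_x\prod_af_a(x)^{q_a}-\prod_a\E Z^{q_a}$ tends to zero uniformly over unit vectors $f_a\in W_{a,k_0}$.
\item[(ii)] Let $B$ be a deterministic symmetric operator on $V_a$ with $\|B\|_{\op}\le C$ and $\tr B=n$. Its compression $B_{k_0}$ to $W_{a,k_0}$ satisfies $\|B_{k_0}-I\|_{\op}\to0$.
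\end{enumerate}
\end{proposition}
\begin{proof}
Let $\mathcal R_k$ be the event that all levels $j\ge k$ are regular. By Proposition~\ref{prop:reg}, $\PP(\mathcal R_{k_0})\to1$.

(i) Let $q=\sum q_a\ge1$. Consider the moment tensor $\mathsf M_k=\E_x\bigotimes_a\phi_a(x)^{\otimes q_a}$ at level $k$. It represents the form $(f_a)\mapsto\E_x\prod f_a^{q_a}$, and $\mathsf M_{k-1}=\mathsf M_k'$. By (H1),
\[
\|\mathsf M_k\|_F^2=\E_{x,y}\prod_aK_a(x,y)^{q_a}\le Ck^{q/2}.
\]
Forms of degree $q_a$ on $W_{a,k}$ split orthogonally into the spaces $|f_a|^{2j_a}\mathcal H_{q_a-2j_a}$, where $\mathcal H_s$ denotes the harmonic forms of degree $s$ \cite[Chapter 5]{ABR}. The quadratic form $\sum_{i<j}\|\tr_{ij}\sT\|_F^2$ corresponds to the operator $\frac12\sum_a|f_a|^2\nabla_a^2$, where $\nabla_a^2$ is the Laplacian in $f_a$. It is therefore diagonal in this splitting, with eigenvalues
\[
\sum_aj_a(k+2q_a-2j_a-2).
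\]
Call the component with $2j_a=q_a$ for all $a$ \emph{radial}. It is absent if some $q_a$ is odd. Every other component has $\sum j_a\le(q-1)/2$.

Let $\sT_k$ be $\mathsf M_k$ minus its radial component. Then $\sum_{i<j}\|\tr_{ij}\sT_k\|_F^2\le\frac{q-1}2(k+2q)\|\sT_k\|_F^2$. Radial forms restrict to radial forms, so $\|\sT_{k-1}\|_F\le\|\sT_k'\|_F$. At a regular level $k\in(k_0,k_1]$, the rate in Lemma~\ref{lem:tensor} is at least $(q+1)/2-o(1)\ge q/2+1/4$. Iterating,
\[
\E\bigl[\|\sT_{k_0}\|_F^2;\mathcal R_{k_0}\bigr]\le Ck_1^{q/2}(k_0/k_1)^{q/2+1/4}\to0 .
\]
Hence $\E_x\prod f_a^{q_a}$ is asymptotically constant over unit vectors. To find the constant, average over independent uniform unit vectors $f_a$. For fixed $x$ the variables $f_a(x)$ are then independent, and $f_a(x)$ is distributed as $\sqrt{D_a(x)}$ times a coordinate of a uniform unit vector in $\R^{k_0}$. Since $k_0\to\infty$ and $D_a/k_0\to1$ in every $L_q$, the average tends to $\prod\E Z^{q_a}$.

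(ii) Write the compression to $W_{a,k}$ as $z_kI+B_k^\circ$ with $B_k^\circ$ traceless. By \eqref{eq:two},
$\E[\|B_{k_0}^\circ\|_F^2;\mathcal R_{k_0}]\le Ck_1(k_0/k_1)^{3/2}\to0$. Next, $z_n=1$ and
\[
z_{k-1}-z_k=-\frac{\langle\psi_a,B_k^\circ\psi_a\rangle}{k-1}=O(1/k).
\]
Because $\E_k[D_a\langle\psi_a,B_k^\circ\psi_a\rangle]=\tr B_k^\circ=0$, this increment has conditional mean $O(\alpha_k/k)$. Up to the first irregular level, the total drift is $O(k_0^{-\gamma})$ and the martingale part has variance $O(1/k_0)$. Thus $z_{k_0}\to1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We determine the joint limit of the matrices
\[
R^{ab}=\frac{\sqrt{\Delta_{ab}}}n\,X_a^{-1}X_b^{-\top}.
\]
Let $\kappa\to\infty$ with $\ell:=\kappa^{10}\le k_0$. Later we will require $\kappa$ to grow more slowly still.

\paragraph{Triangular form.} Run the process down to level $\kappa$. Complete $(\psi_{a,j})_{j>\kappa}$ to a basis of $V_a$ with an $\cF_\kappa$-measurable orthonormal basis $(\psi_{a,j})_{j\le\kappa}$ of $W_{a,\kappa}$. For $k\ge\kappa$ let $U_{a,k}=(\psi_{a,j}(x^{(i)}))_{i,j>k}$. This matrix is upper triangular, and it is invertible when the points involved are typical. Put
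\[
R_k=R_k^{ab}=\frac{\sqrt{\Delta_{ab}}}nU_{a,k}^{-1}U_{b,k}^{-\top}.
\]
In the new basis $X_a=\left(\begin{smallmatrix}Y_a&G_a\\0&U_{a,\kappa}\end{smallmatrix}\right)$, with $Y_a$ of size $\kappa\times\kappa$. When the diagonal blocks are invertible,
\begin{equation}\label{eq:block}
R^{ab}=\begin{pmatrix}
Y_a^{-1}\bigl(\frac{\sqrt{\Delta_{ab}}}nI+G_aR_\kappa G_b^\top\bigr)Y_b^{-\top}&\ -Y_a^{-1}G_aR_\kappa\\[2pt]
-R_\kappa G_b^\top Y_b^{-\top}&R_\kappa
\end{pmatrix}.
\end{equation}
The same identity with a $1\times1$ corner describes one step. At level $k$ let $g_a(x)=(\psi_{a,j}(x))_{j>k}$, so that $\E_xg_ag_a^\top=I$, and define the polynomial
\[
f_k(x)=\frac{\sqrt{\Delta_{ab}}}n+g_a(x)^\top R_kg_b(x).
\]
Then, with all functions evaluated at $x^{(k)}$,
\begin{equation}\label{eq:border}
R_{k-1}=\begin{pmatrix}c&u^\top\\v&R_k\end{pmatrix},\qquad
u=-\frac{R_k^\top g_a}{\sqrt{D_a}},\quad v=-\frac{R_kg_b}{\sqrt{D_b}},\quad c=\frac{f_k}{\sqrt{D_aD_b}} .
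\end{equation}
We track the size of $R_k$ by $s_k$, and the weight of its largest singular values by $y_k$:
\begin{align*}
s_k&=k^2\|R_k\|_F^2,& y_k&=k^4\|R_kR_k^\top\|_F^2&&(a\ne b),\\
s_k&=k(1/n+\tr R_k),& y_k&=k^2\|R_k\|_F^2&&(a=b).
\end{align*}
Let $\cG_k\in\cF_k$ be the event that all levels $j\ge k$ are regular, all points $x^{(j)}$ with $j>k$ are typical, and $s_j\le2$ for all $j\ge k$ and all $a,b$. Conditional estimates at level $k$ are made on $\cG_k$. Since $R^{aa}_k\succeq0$, on this event $\|R_k\|_F\le2/k$ for all pairs.

\paragraph{The effect of the shared sample.} In $f_k$, both factors are evaluated at the same point, so this is where their dependence matters. For $a\ne b$ put $\mu_k=\theta_k/\sqrt\Delta$. By \eqref{eq:theta} and the monotonicity of $\theta_k$,
\begin{equation}\label{eq:mu}
\mu_k\le k^{-1/2},\qquad1-\frac{\kappa+1}\Delta\le\sum_{k=\kappa+1}^n\mu_k^2\le1 .
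\end{equation}

\begin{claim}\label{cl:diag}
For $a\ne b$ and $k\ge\kappa$, the quantity $t_k=\|f_k-\mu_k\|_2^2$ satisfies $\E[t_k;\cG_k]\le Ck^{-1-\gamma}$.
\end{claim}
\begin{proof}
Write $F(x,y)=g_a(x)^\top R_kg_b(y)$ and $x=x^{(k)}$. By \eqref{eq:border}, the increment $\xi=\chi(f_{k-1}-f_k)$ is the function
\[
\xi=\chi\Bigl[-\frac{K_a(x,\cdot)F(x,\cdot)}{D_a(x)}-\frac{K_b(x,\cdot)F(\cdot,x)}{D_b(x)}+\frac{K_a(x,\cdot)K_b(x,\cdot)f_k(x)}{D_a(x)D_b(x)}\Bigr].
\]
The first numerator has mean zero over $x$, because $K_a(\cdot,y)\in W_{a,k}$ while $F(\cdot,y)\perp W_{a,k}$. By (H1), its squared $L_2$ norm has mean at most $Ck\|R_k\|_F^2\le C/k$. The same holds for the second numerator. The third has mean $J_{ab}f_k$, and its squared norm has mean at most $Ck^2\|f_k\|_2^2$. With $\nu=k^{-3/2}+\sqrt{t_k}/k$, Lemma~\ref{lem:basic}(iii) gives
\[
\|\E_k\xi-k^{-2}J_{ab}f_k\|_2\le C\eta_k\nu,\qquad\E_k\|\xi\|_2^2\le C\nu^2 .
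\]
Regularity and \eqref{eq:theta} give $\|\mu_k(\one+k^{-2}J_{ab}\one)-\mu_{k-1}\|_2\le C\eta_k\mu_k/k\le C\eta_k\nu$. So the conditional mean of $f_k+\xi-\mu_{k-1}$ is within $C\eta_k\nu$ of $(I+k^{-2}J_{ab})(f_k-\mu_k)$. Consequently
\[
\E_k[\chi t_{k-1}]\le\bigl((1+\lambda_k/k)\sqrt{t_k}+C\eta_k\nu\bigr)^2+C\nu^2
\le\Bigl(1+\frac{2\lambda_k+C\eta_k}k\Bigr)t_k+\frac{C\eta_k}{k^2}.
\]
Write $\bar t_k=\E[t_k;\cG_k]$, and note that $\bar t_n=0$. For $k>k_1$ we have $\lambda_k\le1$, so
$(k-1)^2\bar t_{k-1}\le(1+C\eta_k/k)k^2\bar t_k+C\eta_k$. Hence $k^2\bar t_k\le C\rho\log n\le k^{1-\gamma}$ for $k\ge k_1$. For $k\le k_1$ we have $2\lambda_k+C\eta_k\le1$, so $(k-1)\bar t_{k-1}\le k\bar t_k+Ck^{-1-\gamma}$. Summing gives $k\bar t_k\le Ck^{-\gamma}$.
\end{proof}

\paragraph{Size and spread of $R_\kappa$.}
\begin{claim}\label{cl:size}
The event $\cG_\kappa$ has high probability. For all $a,b$, we have $s_\kappa\to1$ and $y_\kappa\to0$ in probability.
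\end{claim}
\begin{proof}
Let $\delta_k=s_{k-1}-s_k-\mu_k^2$ for $a\ne b$ and $\delta_k=s_{k-1}-s_k$ for $a=b$. Set $\delta_k=0$ unless $\cG_k$ holds and $x^{(k)}$ is typical. For $a\ne b$, split
\[
\delta_k=\chi\bigl[(k-1)^2(|u|^2+|v|^2)-(2k-1)\|R_k\|_F^2\bigr]+\chi\bigl[(k-1)^2c^2-\mu_k^2\bigr].
\]
By Lemma~\ref{lem:basic}(iii), $\E_k\chi|u|^2=(1+O(\eta_k))\|R_k\|_F^2/k$, and likewise for $v$. So the first part has conditional mean $O(\eta_k/k)$. By (H1), its conditional second moment is $O(k^{-2})$. The second part has conditional absolute mean at most $C(\eta_k\mu_k^2+\mu_k\sqrt{t_k}+t_k)$. By Claim~\ref{cl:diag}, the expectation of this bound on $\cG_k$ is $O(k^{-1-\gamma/2})$.

For $a=b$, the polynomial $f_k$ is nonnegative with mean $s_k/k$, and $\delta_k=\chi[(k-1)f_k/D_a-s_k/k]$. Again the conditional mean is $O(\eta_k/k)$ and the conditional second moment is $O(k^{-2})$.

In both cases, the Doob and Markov inequalities show that $\max_{k\ge\kappa}|\sum_{j>k}\delta_j|\to0$ in probability. The initial value $s_n$ is $0$ for $a\ne b$ and $1$ for $a=b$. Suppose that all these maxima are below one and that the event of Proposition~\ref{prop:reg} holds. Then \eqref{eq:mu} and downward induction show that $\cG_\kappa$ holds. By \eqref{eq:mu} we also get $s_\kappa\to1$.

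We turn to $y_k$. For $a=b$ we have $\|R_{k-1}\|_F^2=\|R_k\|_F^2+2|v|^2+c^2$, and so
$\E_k[\chi y_{k-1}]\le(1+C\eta_k/k)y_k+Ck^{-2}$. For $a\ne b$, expanding \eqref{eq:border} gives
\begin{align*}
\|R_{k-1}R_{k-1}^\top\|_F^2\le{}&\|R_kR_k^\top\|_F^2+2|R_ku|^2+2|R_k^\top v|^2\\
&+4|c|\,|u|\,|v|\,\|R_k\|_F+2(|u|^2+|v|^2)^2+2c^4 .
\end{align*}
After multiplication by $\chi$, the first line on the right has conditional mean at most $(1+(4+C\eta_k)/k)\|R_kR_k^\top\|_F^2$. After multiplication by $\chi k^4$, the next two terms have conditional means at most $C\|f_k\|_2/k$ and $Ck^{-2}$. On $\cG_{k-1}$ we have $k^2c^2\le C\min(1,f_k(x)^2)$. Considering separately whether $|f_k(x)|\le2\mu_k$, we get $k^4c^4\le C\mu_k^4+C(f_k(x)-\mu_k)^2$. By Claim~\ref{cl:diag}, in both cases
\[
\E[y_{k-1};\cG_{k-1}]\le(1+C\eta_k/k)\,\E[y_k;\cG_k]+Ck^{-1-\gamma}.
\]
Since $y_n=0$, this yields $\E[y_\kappa;\cG_\kappa]\le C\kappa^{-\gamma}$.
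\end{proof}

\paragraph{Truncation.} Let $\Pi$ project onto the indices $\kappa<j\le\ell$, and let $\Xi=R_\kappa-\Pi R_\kappa\Pi$. With $g_a,g_b$ taken at level $\kappa$, define the norm $N(\Xi)=\|\Xi\|_F+\E_x|g_a(x)^\top\Xi g_b(x)|$. It is at most twice the nuclear norm.

\begin{claim}\label{cl:tail}
We have $\E[N(\Xi);\cG_\kappa]\le C\ell^{-1/2}\log\ell$.
\end{claim}
\begin{proof}
For $a=b$, positivity bounds the nuclear norm of $\Xi$ by $2(\tr R_\kappa\tr R_\ell)^{1/2}\le4\ell^{-1/2}$.

Let $a\ne b$. The block $R_\ell$ contributes $O(\ell^{-1/2})$, by Claim~\ref{cl:diag} and \eqref{eq:mu}. For $l>\kappa$ let $v_l=(R_\kappa(j,l))_{j>\ell}$, and put $z_l=\sum_{j>l}|v_j|^2$. For $l\le\ell$, \eqref{eq:border} and Lemma~\ref{lem:basic}(iii) give $\E_l\chi|v_l|^2\le(1+C\eta_l)z_l/l$. Starting from $z_\ell\le2/\ell^2$, we obtain
\[
\E[z_l;\cG_l]\le\frac C{\ell\,l},\qquad\E[|v_l|^2;\cG_\kappa]\le\frac C{\ell\,l^2}.
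\]
The columns $v_l$ with $\kappa<l\le\ell$ thus contribute at most $C\ell^{-1/2}\sum_{l\le\ell}1/l$. The corresponding rows are handled in the same way.
\end{proof}

\paragraph{Gaussian replacement.} The array $(\psi_{a,j}(x^{(i)}))_{a\le r,\,i\le\kappa,\,j\le\ell}$ consists of the matrices $Y_a$ and $G_a\Pi$. Given $\cF_\kappa$, its rows are independent. Suppose for a moment that $\kappa$ is fixed. Proposition~\ref{prop:gauss}(i), polarization and the method of moments show that the conditional law of the array converges in probability to the standard Gaussian law, in the Prokhorov metric.

We now let $\kappa\to\infty$ so slowly that this distance is below $\kappa^{-20}$ with high probability. By Strassen's coupling theorem there are standard Gaussian matrices $\tilde Y_a,\tilde G_a$, independent of each other and of $\cF_\kappa$, such that with high probability
\[
\|Y_a-\tilde Y_a\|_F\le\kappa^{-20},\qquad\|G_a\Pi-\tilde G_a\|_F\le\kappa^{-20}.
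\]
Take singular value decompositions $\kappa^{-1/2}\tilde Y_a^{-1}=O_a\Lambda_a^{(\kappa)}O_a'$ with decreasing diagonal. By Appendix~\ref{app:gauss}, $\Lambda_a^{(\kappa)}\to\Lambda_a$ in distribution in Hilbert-Schmidt norm. In particular $\|\tilde Y_a^{-1}\|_F=O_{\PP}(\sqrt\kappa)$. So with high probability every $Y_a$ is invertible, and hence so are every $X_a$ and $M$.

We simplify \eqref{eq:block} in three steps, each with an error that is $o_{\PP}(1)$ in $\|\cdot\|_F$.

First, drop the identity term, which contributes $O_{\PP}(\kappa/\sqrt n)$, and replace $R_\kappa$ by $\Pi R_\kappa\Pi$. Given $\cF_\kappa$, each entry of $G_a\Xi G_b^\top$ has absolute mean at most $N(\Xi)$, and $\E_\kappa\|G_a\Xi\|_F^2=\kappa\|\Xi\|_F^2$. The error is thus $O_{\PP}(\kappa^3N(\Xi))$, which tends to zero by Claim~\ref{cl:tail}.

Second, replace $Y_a$ and $G_a\Pi$ by $\tilde Y_a$ and $\tilde G_a$. This is allowed because $\|Y_a^{-1}-\tilde Y_a^{-1}\|_F=O_{\PP}(\kappa^{-19})$ and $\|\tilde G_a\|_F^2=O_{\PP}(\kappa^{11})$.

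Third, discard the three blocks outside the corner. The lower right block has norm at most $2/\kappa$. Averaged over $\tilde G_a$, the squared norm of the upper right block is at most $\|\tilde Y_a^{-1}\|_F^2\|R_\kappa\|_F^2=O_{\PP}(1/\kappa)$. The lower left block is similar.

With $Q_{ab}=\kappa\,\Pi R_\kappa^{ab}\Pi$, we arrive at
\begin{equation}\label{eq:corner}
R^{ab}=\bigl(O_a\Lambda_a^{(\kappa)}\Gamma^{(\kappa)}_{ab}\Lambda_b^{(\kappa)}O_b^\top\bigr)\oplus0+o_{\PP}(1),\qquad
\Gamma_{ab}^{(\kappa)}=(O_a'\tilde G_a)Q_{ab}(O_b'\tilde G_b)^\top .
\end{equation}
The matrices $O_a'\tilde G_a$ are again independent standard Gaussian matrices, independent of $\cF_\kappa$ and of all the $\tilde Y_a$. Claims~\ref{cl:size} and~\ref{cl:tail} give, in probability,
\[
\tr Q_{aa}\to1,\quad\|Q_{aa}\|_F\to0,\qquad\|Q_{ab}\|_F\to1,\quad\|Q_{ab}\|_{\op}\to0\quad(a\ne b).
\]
The first two limits show that $\Gamma^{(\kappa)}_{aa}\to I$ entrywise. Now take a fixed linear combination of entries of the matrices $\Gamma_{ab}^{(\kappa)}$ with $a<b$. Given $\cF_\kappa$, it is a centered Gaussian quadratic form. Its operator norm tends to zero, and its variance tends to the sum of the squared coefficients. Diagonalizing it and applying Lindeberg's theorem, we find that the $\Gamma^{(\kappa)}_{ab}$ converge jointly to the $\Gamma_{ab}$ in finite-dimensional distributions.

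The entries of $\Gamma^{(\kappa)}_{ab}$ are independent of the $\Lambda_a^{(\kappa)}$ and have bounded conditional second moments on $\cG_\kappa$. By the tail bound in Appendix~\ref{app:gauss}, the entries of $\Lambda_a^{(\kappa)}\Gamma_{ab}^{(\kappa)}\Lambda_b^{(\kappa)}$ outside a large fixed corner are therefore uniformly negligible in probability. We conclude that
\begin{equation}\label{eq:limit}
\bigl(\Lambda_a^{(\kappa)}\Gamma_{ab}^{(\kappa)}\Lambda_b^{(\kappa)}\bigr)_{a,b}\longrightarrow\bigl(\Lambda_a\Gamma_{ab}\Lambda_b\bigr)_{a,b}
\end{equation}
in distribution, in Hilbert-Schmidt norm.

\paragraph{Completing the proof.} Return to the indices $i\in[m+1]$, and let $B_i=\bar w_i^2\Diag(w^{(i)})^{-2}$. Then $\tr B_i=n$ and $\|B_i\|_{\op}\le c_0^{-2}$. Since $M=\prod_{i=1}^mA_i^\top A_{i+1}$, we have
\[
\Bigl(\prod_{i=1}^m\frac{\bar w_i\bar w_{i+1}\sqrt{\Delta_{i,i+1}}}n\Bigr)M^{-\top}
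=B_1^{1/2}R^{12}B_2R^{23}\cdots B_mR^{m,m+1}B_{m+1}^{1/2}.
\]
By \eqref{eq:corner}, each $R^{i,i+1}$ is bounded in probability and is asymptotically supported on the $\kappa\times\kappa$ corner. By Proposition~\ref{prop:gauss}(ii), the compression of $B_i$ to this corner is $I+o_{\PP}(1)$ in operator norm. The inner factors $B_i$ may thus be deleted, and the outer factors act on the corner as asymptotic isometries. By \eqref{eq:limit}, the largest singular values of the right side converge jointly in distribution to those of $\mathcal M$.

It remains to show that $\mathfrak s_l>0$ almost surely. Let $I_l$ project $\ell_2$ onto its first $l$ coordinates. For $a\ne b$ write $\Gamma_{ab}=\Gamma_{ab}^\circ+ZI_l$, where $Z$ is the average of the entries $\Gamma_{ab}(j,j)$ over $a<b$ and $j\le l$. Then $Z$ is Gaussian and independent of all the $\Gamma_{ab}^\circ$ and $\Lambda_a$. The leading $l\times l$ minor of $\mathcal M$ is a polynomial in $Z$ whose top coefficient is a product of diagonal entries of the $\Lambda_a$. So the minor is almost surely nonzero. (If $r=1$, then $\mathcal M=\Lambda_1^{2m}$.) Taking reciprocals proves \eqref{eq:main}.\qed

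\begin{proof}[Proof of Theorem~\ref{thm:joint}]
The eigenvalues of $R^{aa}$ are $1/(n\sigma_j(X_a)^2)$, and its eigenvectors are the right singular vectors $v_j^a$ of $X_a$. By \eqref{eq:overlap},
\[
\sqrt{\Delta_{ab}}\,\langle u_j(X_a),u_l(X_b)\rangle=\sqrt n\,\sigma_j(X_a)\cdot\sqrt n\,\sigma_l(X_b)\cdot\langle v_j^a,R^{ab}v_l^b\rangle .
\]
After the rotations $O_a$, \eqref{eq:corner} and \eqref{eq:limit} give $R^{ab}\to\Lambda_a\Gamma_{ab}\Lambda_b$ jointly. The limit $\Lambda_a^2$ of $R^{aa}$ has simple eigenvalues, so $v_j^a$ converges up to sign to the $j$th coordinate vector. Independent sign changes of rows and columns preserve the joint law of the $\Gamma_{ab}$, and the theorem follows.
\end{proof}

\section{Relaxing assumptions in Theorem~\ref{thm:main}}\label{sec:relax}
Sections~\ref{sec:prelim} and~\ref{sec:proof} used the hypercube only through (H1)--(H3). They therefore prove the following statement.

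\begin{theorem}\label{thm:general}
Let $V_1,\ldots,V_r$ be $n$-dimensional subspaces of real $L_2$ over any probability space. Set $\Delta_{aa}=1$ and $\Delta_{ab}=n-\tr(P_aP_b)$ for $a\ne b$, where $P_a$ is the orthogonal projection onto $V_a$. Suppose that (H1)--(H3) hold with $r$, $\eps$ and all constants independent of $n$. Let $X_a$ list the values of an orthonormal basis of $V_a$ at one common sample of $n$ independent points. Then the conclusion of Theorem~\ref{thm:joint} holds with $\Delta_{ab}$ in place of $|\cS_a\setminus\cS_b|$. The conclusion of Theorem~\ref{thm:main} holds for every fixed product \eqref{eq:M} of these matrices whose weights satisfy condition \ref{it:wt}.
\end{theorem}

This covers the Gaussian model mentioned in the introduction. Given families as in Theorem~\ref{thm:main}, take independent standard Gaussians $(Z_S)$ and let $V_a=\mathrm{span}\{Z_S:S\in\cS_a\}$. Gaussian hypercontractivity \cite[Chapter 11]{OD} gives (H1). We have $D_a=\sum_{S\in\cS_a}Z_S^2$, and $J_{ab}\one=\sum_{S\in\cS_a\cap\cS_b}Z_S^2$ for $a\ne b$, which gives (H2). Only the Hermite components of $g$ of degrees zero and two contribute to $H_{ab}(g)$. Hence $\|J_{aa}\|_{\op}\le2$ and $\|J_{ab}\|_{\op}\le|\cS_a\cap\cS_b|+2$, so (H3) holds with $\eps/2$ in place of $\eps$. The Gaussian and Fourier-Walsh products thus have the same limit \eqref{eq:main}.

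\appendix
\section{The Gaussian limit in Hilbert-Schmidt norm}\label{app:gauss}
Let $G$ be a $\kappa\times\kappa$ standard Gaussian matrix, and obtain $G'$ by deleting $s\ge2$ of its rows. Interlacing and the formula for the mean of an inverse Wishart matrix give
\[
\E\sum_{j>s}\frac1{\kappa\,\sigma_j(G)^2}\le\frac1\kappa\,\E\tr(G'G'^\top)^{-1}=\frac{\kappa-s}{\kappa(s-1)}\le\frac1{s-1}.
\]
Together with the finite-dimensional convergence from \cite{RR}, this shows that $\Lambda$ is Hilbert-Schmidt and that $\Diag\bigl(1/(\sqrt\kappa\,\sigma_j(G))\bigr)_j\to\Lambda$ in distribution in that norm.

\section{The separation condition}\label{app:sep}
Suppose no coordinate lies in more than $n/3$ sets of any one family, and let $s\in T$. If $S\in\cS_i$ and $S\triangle T\in\cS_j$, then exactly one of these two sets contains $s$. There are thus at most $2n/3$ such sets $S$, and $|\cS_i\setminus(\cS_j+T)|\ge n/3$ for every nonempty $T$.

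In the other direction, suppose that $e=|\cS\setminus(\cS+T)|=O(\sqrt n)$ for some $T\ne\emptyset$. Then $\cS$ contains $(n-e)/2$ pairs $\{S,S\triangle T\}$. The corresponding functions $x^S(1+x^T)$ are linearly independent and vanish wherever $x^T=-1$. Hence $X_{\cS}$ is singular whenever fewer than $(n-e)/2$ sample points have $x^T=1$. By the central limit theorem, this event has probability bounded away from zero.

For an example, take all pairs $\{i,j\}$ with $i\in\{1,2\}$ and $3\le j\le k+2$, together with $2\lceil\sqrt k\rceil$ singletons on new coordinates. For $T=\{1,2\}$ we have $e=2\lceil\sqrt k\rceil$, while $|\cS\cap(\cS+T)|\le4$ for every other nonempty $T$. For large $k$ this family satisfies the separation condition with $\eps=0$, so Theorem~\ref{thm:main} fails for that value.

\end{document}
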